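# Exact SDP Relaxations with Truncated Moment Matrix for Constrained and Mixed Binary Polynomial Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakaue, Takeda, Kim and Ito proved that the semidefinite (SDP) relaxation of order $\lceil (n+d-1)/2\rceil$ is exact for minimizing a polynomial of degree $d$ over the whole cube $\{-1,1\}^n$. We prove that the same order is exact over every subset of the cube, when the relaxation is taken modulo the vanishing ideal of the subset. It stays exact for mixed problems, whose objective is a quadratic form in a unit vector confined to an arbitrary subspace depending on the binary point. The order cannot be lowered for any $1\le d\le n$. In particular, the largest theta rank of a subset of $\{0,1\}^n$ equals $\lceil n/2\rceil$.

We also characterize the monomial sets whose moment matrices are exact for all mixed problems: two translates of the set must cover the Cayley graph of the objective monomials. This determines the least size of such a matrix. It is smaller than that of Sakaue et al. when $n+d$ is even and $d<n$.

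**Keywords.** Constrained binary polynomial optimization, exact SDP relaxation, truncated moment matrix, theta rank, Cayley graph.

**AMS Classification.** 90C22, 90C09, 90C26.

## 1 Introduction

This paper studies constrained binary polynomial optimization problems (POPs)

$$
\begin{array}{ll}\underset{x}{\text{minimize}} & f(x)\\ \text{subject to} & x\in X,\end{array}\tag{1}
$$

in which $X$ is any nonempty subset of $\{-1,1\}^n$ and $f$ has degree at most $d$, with $1\le d\le n$. We treat them as special cases of the *mixed problems*

$$
\begin{array}{ll}\underset{x,u}{\text{minimize}} & u^\top F(x)u\\ \text{subject to} & x\in\{-1,1\}^n,\quad u\in L(x),\quad \|u\|=1.\end{array}\tag{2}
$$

Here $F(x)$ is a symmetric $m\times m$ matrix with entries of degree at most $d$, and each $L(x)$ is an arbitrary subspace of $\mathbb R^m$. Problem (1) arises for $m=1$, with $L(x)=\mathbb R$ on $X$ and $L(x)=\{0\}$ elsewhere. Every feasible 0-1 program has the form (1). The form (2) also covers eigenvalue problems with indicator variables, such as sparse principal component analysis.

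Lasserre [12] showed that binary POPs admit an exact SDP relaxation whose moment matrix has order $n$. For unconstrained quadratic forms, Laurent [13] conjectured that order $\lceil n/2\rceil$ is enough. Fawzi, Saunderson and Parrilo [4] proved this with chordal covers of Cayley graphs. Sakaue, Takeda, Kim and Ito [15] then obtained the order $\lceil (n+d-1)/2\rceil$ for unconstrained problems of degree $d$. Kurpisz, Leppänen and Mastrolilli [11] showed that this order is necessary for even $d$ and odd $n$.

Less is known under constraints. If linear inequalities enter through localizing matrices, order $n$ may be needed [1, 10]. The alternative is to work modulo the vanishing ideal of $X$, as in Laurent [14] and in the theta bodies of Gouveia, Parrilo and Thomas [6]. The best general bound we know for that hierarchy is the degree needed to interpolate all functions on $X$ [14], which is $n-1$ for the cube with one point deleted. The smaller degrees of Blekherman, Gouveia and Pfeiffer [2] concern certificates with denominators.

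We remove the assumption $X=\{-1,1\}^n$ from the theorem of [15] at no cost in the order, and we replace its sufficient condition by a characterization.

- A truncated moment matrix is exact for all mixed problems if and only if its index set, together with one translate, covers the Cayley graph (Theorem 3.2).
- The order $\lceil (n+d-1)/2\rceil$ is exact for (1) and (2). We also find a smallest index set that is exact for all mixed problems of degree $d$ (Theorem 3.3).
- For (1), this order is the best possible for every $n$ and $d$ (Proposition 5.1).
- For (1), a closed formula converts each feasible solution of the SDP into a probability distribution on $X$ with the same moments up to degree $d$ (Theorem 4.2).

Throughout, the constraints enter the SDP as linear equations on the moments. If $X$ is defined by equations of degree at most $d$, the result is the usual Lasserre relaxation (Corollary 3.4). We make no claim about inequalities imposed only through localizing matrices.

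The chordal method of [4, 15] decomposes a sparse Gram matrix of $f$. That matrix is positive semidefinite only if $f\ge0$ on the entire cube, so the method does not apply to (1). We instead construct a matrix with unit diagonal and a prescribed subspace in its kernel. Subspaces admitting such a positive semidefinite matrix are studied by Saunderson, Chandrasekaran, Parrilo and Willsky [16]. Our construction uses the classical fact that parity is orthogonal to all polynomials of degree below $n$, which also underlies the lower bound in [11].

### 1.1 Notation and symbols

- $H:=\{-1,1\}^n$, $[n]:=\{1,\dots,n\}$, and $x^S:=\prod_{i\in S}x_i$.
- $S\triangle T$ is the symmetric difference. For families of sets it is taken over all pairs of members.
- $\mathcal S^r:=\{S\subseteq[n]:|S|\le r\}$.
- $V(\mathcal T)$ is the span of the functions $x^S$, $S\in\mathcal T$, on $H$. We write $V_r:=V(\mathcal S^r)$.
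- For a space $V$ of functions, $V^m$ consists of the $\mathbb R^m$-valued maps with all components in $V$.
- Maps on a finite set carry the inner product $\langle g,h\rangle:=\sum_x g(x)^\top h(x)$. The monomials are orthogonal on $H$, so $V(\mathcal T)^\perp=V(2^{[n]}\setminus\mathcal T)$.

### 1.2 An illustrative example

Let $n=4$ and let $t(x):=\sum_i(1-x_i)/2$ count the negative coordinates. Consider

$$
\text{minimize } t(x)-1\quad\text{subject to}\quad x\in X:=H\setminus\{(1,1,1,1)\}.\tag{3}
$$

The objective is linear and the optimal value is $0$. Every nonnegative function on $H$ that agrees with $t-1$ on $X$ has degree $4$. Hence a penalty term combined with [15] gives only the order $4$. Our bound is $2$, and indeed

$$
t-1=\tfrac16\big((t-1)(t-4)\big)^2+\tfrac13(t-1)^2\qquad\text{for } t=1,2,3,4.
$$

### 1.3 Organization

Section 2 defines the relaxations and the covering condition. Section 3 proves the characterization and applies it to degree $d$. Section 4 deals with even-degree problems and the recovery of optimal solutions. Section 5 proves tightness and examines other domains. Section 6 contains final comments.

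## 2 Preliminaries

From now on, $\mathcal S\subseteq2^{[n]}$ contains $\emptyset$ and lists the monomials allowed in the objective. The family $\mathcal T\subseteq2^{[n]}$ indexes the moment matrix, and $\mathcal U:=2^{[n]}\setminus\mathcal T$.

### 2.1 Moments and weights

Let $Y=(Y_S)_{S\subseteq[n]}$ be a family of symmetric $m\times m$ matrices, where $Y_S$ linearizes $x^Suu^\top$. Its *weight function* $W$ is given by the mutually inverse formulas

$$
W(x)=2^{-n}\sum_{S\subseteq[n]}x^SY_S,\qquad Y_S=\sum_{x\in H}x^SW(x).
$$

We say that $W$ is *supported on $L$* if the range of $W(x)$ lies in $L(x)$ for every $x$. This is a system of linear equations in $Y$. For (1), it says that $W$ vanishes outside $X$, or equivalently that the moments annihilate the vanishing ideal of $X$.

### 2.2 Moment cones and moment matrices

The *truncated moment matrix* $M_{\mathcal T}(Y)$ is the block matrix $(Y_{S\triangle T})_{S,T\in\mathcal T}$. Such block matrices are dual to the matrix sums of squares used in [17]. Expanding $g$ in monomials gives

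$$
M_{\mathcal T}(Y)\succeq0\iff\sum_{x\in H}g(x)^\top W(x)g(x)\ge0\quad\text{for all }g\in V(\mathcal T)^m.\tag{4}
$$

**Definition 2.1.** The *moment cone* and its relaxation are

$$
\begin{aligned}
\mathcal K(\mathcal S,L)&:=\{(Y_S)_{S\in\mathcal S}:\ W\text{ is supported on }L,\ \ W(x)\succeq0\text{ for all }x\},\\
\mathcal K_{\mathcal T}(\mathcal S,L)&:=\{(Y_S)_{S\in\mathcal S}:\ W\text{ is supported on }L,\ \ M_{\mathcal T}(Y)\succeq0\}.
\end{aligned}
$$

We call $\mathcal T$ *exact for $(\mathcal S,L)$* if the two cones coincide. We call it *universally exact for $\mathcal S$* if this holds for every $m$ and every family $L$.

By (4), the first cone is always contained in the second. For $F(x)=\sum_{S\in\mathcal S}x^SF_S$, the SDP relaxation of (2) is

$$
\begin{array}{ll}\underset{Y}{\text{minimize}} & \sum_{S\in\mathcal S}\operatorname{tr}(F_SY_S)\\ \text{subject to} & \operatorname{tr}Y_\emptyset=1,\quad M_{\mathcal T}(Y)\succeq0,\quad W\text{ is supported on }L.\end{array}\tag{5}
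$$

It has *order $r$* if $\mathcal T=\mathcal S^r$.

By the spectral theorem, the section $\operatorname{tr}Y_\emptyset=1$ of $\mathcal K(\mathcal S,L)$ is the convex hull of the points $(x^Suu^\top)_{S\in\mathcal S}$ with $(x,u)$ feasible for (2). Exactness therefore implies that (2) and (5) have the same optimal value for every $F$. For $m=1$ and $L\equiv\mathbb R$, this section is the moment polytope of [4, 15].

### 2.3 Covering the Cayley graph with two cliques

The Cayley graph $\operatorname{Cay}(\mathcal S)$ has vertex set $2^{[n]}$. Distinct sets $A,B$ are adjacent when $A\triangle B\in\mathcal S$.

**Lemma 2.2.** *For $D\subseteq[n]$, the following are equivalent.*

1. *$D\notin\mathcal U\triangle\mathcal U\triangle\mathcal S$.*
2. *Each vertex and each edge of $\operatorname{Cay}(\mathcal S)$ lies within $\mathcal T$ or within $D\triangle\mathcal T$.*
3. *$\sum_{x\in H}x^Df(x)h(x)h'(x)=0$ for all $f\in V(\mathcal S)$ and $h,h'\in V(\mathcal T)^\perp$.*

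*Proof.* Condition 1 fails exactly when there are $A\in\mathcal U$ and $B\in D\triangle\mathcal U$, possibly equal, with $A\triangle B\in\mathcal S$. This says that some vertex or edge meets the complements of both $\mathcal T$ and $D\triangle\mathcal T$, which is the failure of condition 2.

The products $fhh'$ span $V(\mathcal U\triangle\mathcal U\triangle\mathcal S)$. Orthogonality of the monomials then shows that conditions 1 and 3 are equivalent. ∎

Condition 2 describes a chordal cover in the sense of [4] with at most two maximal cliques. We shall see that these are precisely the covers that withstand arbitrary subspace constraints.

## 3 Truncation of the moment matrix under constraints

### 3.1 Constructing a certificate

We state the construction on an arbitrary finite set, since it is used again in Section 5.2.

**Proposition 3.1.** *Let $\Gamma$ be a finite set, and let $V$ and $\mathcal F$ be spaces of real functions on $\Gamma$ with $1\in\mathcal F$. Suppose that some $\sigma:\Gamma\to\{-1,1\}$ satisfies*

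$$
\sum_{x\in\Gamma}\sigma(x)f(x)h(x)h'(x)=0\qquad\text{for all }f\in\mathcal F,\ h,h'\in V^\perp.\tag{6}
$$

*Let $L(x)\subseteq\mathbb R^m$, $x\in\Gamma$, be any subspaces.*

*(a) Let $F$ be a symmetric matrix with entries in $\mathcal F$ such that $u^\top F(x)u\ge0$ for all $x$ and all $u\in L(x)$. Then there are finitely many $g_j\in V^m$ with*

$$
u^\top F(x)u=\sum_j\big(g_j(x)^\top u\big)^2\qquad\text{for all }x\in\Gamma,\ u\in L(x).\tag{7}
$$

*(b) Let $W$ be a symmetric-matrix-valued function supported on $L$, with $\sum_xg(x)^\top W(x)g(x)\ge0$ for all $g\in V^m$. Then there is a function $\mu$ supported on $L$ with $\mu(x)\succeq0$ for all $x$ and*

$$
\sum_xf(x)\mu(x)=\sum_xf(x)W(x)\qquad\text{for all }f\in\mathcal F.
$$

*Proof.* (a) Let $\mathcal E$ be the Euclidean space of all maps $\Gamma\to\mathbb R^m$. We view operators on $\mathcal E$ as matrices with $m\times m$ blocks indexed by $\Gamma\times\Gamma$.

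Let $\Pi(x)$ be the orthogonal projection onto $L(x)$. By assumption $\Pi(x)F(x)\Pi(x)\succeq0$, and we denote its square root by $R(x)$. Both $R$ and $\sigma$ act on $\mathcal E$ as symmetric block-diagonal operators. Put

$$
\mathcal L:=\{h\in\mathcal E:h(x)\in L(x)\text{ for all }x\},\qquad\mathcal N:=(V^\perp)^m\cap\mathcal L.
$$

For $h,h'\in\mathcal N$, applying (6) to each entry of $F$ gives

$$
\langle Rh,\sigma Rh'\rangle=\sum_x\sigma(x)\,h(x)^\top F(x)h'(x)=0.
$$

Thus the orthogonal projection $P$ onto $R\mathcal N$ satisfies $P\sigma P=0$. Define

$$
Z:=I-P+\sigma P\sigma.
$$

This operator has three properties.

- It is positive semidefinite, being a sum of two orthogonal projections.
- It vanishes on $R\mathcal N$, since $ZP=\sigma P\sigma P=0$.
- Its diagonal blocks are $Z(x,x)=I-P(x,x)+\sigma(x)^2P(x,x)=I$.

Write $Z=\sum_jz_jz_j^\top$ with $z_j\in\mathcal E$. By the second property each $z_j$ is orthogonal to $R\mathcal N$, so

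$$
Rz_j\in\mathcal N^\perp=V^m+\mathcal L^\perp.
$$

Choose $g_j\in V^m$ with $Rz_j-g_j\in\mathcal L^\perp$. Then $g_j(x)^\top u=z_j(x)^\top R(x)u$ for $u\in L(x)$, and

$$
\sum_j\big(g_j(x)^\top u\big)^2=u^\top R(x)Z(x,x)R(x)u=u^\top F(x)u.
$$

(b) Fix a basis $f_1=1,f_2,\dots,f_s$ of $\mathcal F$. Consider the tuples $(\sum_xf_i(x)\mu(x))_{i\le s}$, where $\mu$ is positive semidefinite and supported on $L$. They form a convex cone. The cone is closed, because the trace of the first component bounds $\mu$.

Suppose that the tuple of $W$ lies outside this cone. A separating functional gives a matrix $F$ as in (a) with $\sum_x\operatorname{tr}(F(x)W(x))<0$. Each $W(x)$ is a linear combination of matrices $uu^\top$ with $u\in L(x)$. Hence (7) yields

$$
\sum_x\operatorname{tr}(F(x)W(x))=\sum_j\sum_xg_j(x)^\top W(x)g_j(x)\ge0,
$$

a contradiction. ∎

### 3.2 The universally exact truncations

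Suppose first that some set $D$ lies outside $\mathcal U\triangle\mathcal U\triangle\mathcal S$. By Lemma 2.2, condition (6) holds with $\Gamma=H$, $V=V(\mathcal T)$, $\mathcal F=V(\mathcal S)$ and $\sigma(x)=x^D$. By (4) and Proposition 3.1(b), $\mathcal T$ is universally exact for $\mathcal S$.

Suppose instead that $\mathcal U\triangle\mathcal U\triangle\mathcal S=2^{[n]}$. We construct a family $L$ for which exactness fails. Let $m:=|\mathcal U|\ge1$ and

$$
h(x):=(x^U)_{U\in\mathcal U}\in\mathbb R^m,\qquad L(x):=\mathbb R\,h(x).
$$

The weight functions supported on $L$ are those of the form $W(x)=w(x)h(x)h(x)^\top$ with $w:H\to\mathbb R$. The $(U,U')$ entry of $Y_S$ is then

$$
\sum_xw(x)\,x^{U\triangle U'\triangle S}.
$$

As $U,U'$ range over $\mathcal U$ and $S$ over $\mathcal S$, every monomial occurs. So $(Y_S)_{S\in\mathcal S}$ determines $w$, and it belongs to $\mathcal K(\mathcal S,L)$ only if $w\ge0$.

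Fix $a\in H$, and set $w(a):=-1$ and $w(x):=2^n$ for $x\ne a$. For $g\in V(\mathcal T)^m$, put $v(x):=g(x)^\top h(x)$. The components of $h$ lie in $V(\mathcal T)^\perp$, so $\sum_xv(x)=0$. The Cauchy–Schwarz inequality gives

$$
\sum_xg(x)^\top W(x)g(x)=2^n\sum_{x\ne a}v(x)^2-\Big(\sum_{x\ne a}v(x)\Big)^2\ge0.\tag{8}
$$

Therefore $(Y_S)_{S\in\mathcal S}$ lies in $\mathcal K_{\mathcal T}(\mathcal S,L)$ but not in $\mathcal K(\mathcal S,L)$.

The two cases together prove our characterization.

**Theorem 3.2.** *Let $\mathcal S,\mathcal T\subseteq2^{[n]}$ with $\emptyset\in\mathcal S$, and let $\mathcal U=2^{[n]}\setminus\mathcal T$. The following are equivalent.*

1. *$\mathcal K_{\mathcal T}(\mathcal S,L)=\mathcal K(\mathcal S,L)$ for every $m$ and every family of subspaces $L(x)\subseteq\mathbb R^m$.*
2. *$\mathcal U\triangle\mathcal U\triangle\mathcal S\ne2^{[n]}$.*
3. *For some $D\subseteq[n]$, the cliques on $\mathcal T$ and $D\triangle\mathcal T$ together cover $\operatorname{Cay}(\mathcal S)$.*

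### 3.3 The smallest truncation for degree $d$

Let $\mathcal S=\mathcal S^d$ and $\omega:=\lceil(n+d-1)/2\rceil$. Define

$$
\mathcal T^*:=\begin{cases}\{T:|T|\le\omega\}&\text{if }n+d\text{ is odd},\\ \{T:|T\setminus\{1\}|\le\omega-1\}&\text{if }n+d\text{ is even}.\end{cases}\tag{9}
$$

In both cases $\mathcal T^*\subseteq\mathcal S^\omega$. Up to translation, the complement of $\mathcal T^*$ is the extremal family in Kleitman's diameter theorem [9].

Let $U,U'\notin\mathcal T^*$. Counting the elements missing from each set gives

$$
|U\triangle U'|\le\begin{cases}2(n-\omega-1)=n-d-1&\text{if }n+d\text{ is odd},\\ 1+2(n-1-\omega)=n-d-1&\text{if }n+d\text{ is even}.\end{cases}
$$

Thus $U\triangle U'\triangle S\ne[n]$ whenever $|S|\le d$. By Theorem 3.2, $\mathcal T^*$ and all its supersets are universally exact, with $D=[n]$.

To show that no smaller family works, we use Harper's theorem [7], [3, §16]. In the *simplicial order*, sets are listed by size, and $A$ precedes a set $B$ of the same size if $\min(A\triangle B)\in A$. Harper's theorem states that if $\mathcal A$ is an initial segment of this order and $|\mathcal U|\ge|\mathcal A|$, then

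$$
|\mathcal U\triangle\mathcal S^d|\ge|\mathcal A\triangle\mathcal S^d|.
$$

Let $\mathcal T$ be universally exact for $\mathcal S^d$. If $d=n$, Theorem 3.2 forces $\mathcal U=\emptyset$, and there is nothing to prove. Let $d<n$, and let $\mathcal A$ consist of the complements in $[n]$ of the sets outside $\mathcal T^*$. In the two cases of (9),

$$
\mathcal A=\{T:|T|\le\omega-d\}\qquad\text{and}\qquad\mathcal A=\{T:|T\setminus\{1\}|\le\omega-1-d\},
$$

respectively. Each is a nonempty initial segment with $|\mathcal A|=2^n-|\mathcal T^*|$ and $\mathcal A\triangle\mathcal S^d=\mathcal T^*$.

Suppose that $|\mathcal T|<|\mathcal T^*|$. Then $|\mathcal U|>|\mathcal A|$, so $|\mathcal U\triangle\mathcal S^d|\ge|\mathcal T^*|$. By Theorem 3.2, however, some translate $D\triangle\mathcal U$ is disjoint from $\mathcal U\triangle\mathcal S^d$. Hence $|\mathcal U\triangle\mathcal S^d|\le2^n-|\mathcal U|=|\mathcal T|$, a contradiction.

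We have proved the main result.

**Theorem 3.3.** *Let $1\le d\le n$ and $\omega=\lceil(n+d-1)/2\rceil$. For every $m$ and every family of subspaces $L(x)\subseteq\mathbb R^m$,*

$$
\mathcal K(\mathcal S^d,L)=\mathcal K_{\mathcal S^\omega}(\mathcal S^d,L)=\mathcal K_{\mathcal T^*}(\mathcal S^d,L).
$$

*In particular, the relaxation (5) of order $\omega$ has the exact optimal value for every problem (1) or (2) of degree at most $d$. Moreover, the least size of a universally exact family for $\mathcal S^d$ is*

$$
|\mathcal T^*|=\begin{cases}\displaystyle\sum_{i=0}^{(n+d-1)/2}\binom ni&\text{if }n+d\text{ is odd},\\[3mm] \displaystyle2\sum_{i=0}^{(n+d-2)/2}\binom{n-1}i&\text{if }n+d\text{ is even}.\end{cases}
$$

The first equality for $m=1$ and $L\equiv\mathbb R$ is Theorem 3.2 of [15]. For even $n+d$, the family $\mathcal T^*$ has $\binom{n-1}{\omega}$ fewer members than the one used there. For $n=8$ and $d=2$, the size drops from $219$ to $198$.

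The minimality statement refers to universal exactness. A smaller family can be exact for a particular $L$.

### 3.4 Equality constraints in Lasserre's hierarchy

Let $X=\{x\in H:p_1(x)=\dots=p_s(x)=0\}$ be nonempty, where the $p_i$ are multilinear of degree at most $d$. For $m=1$ we write $y$ and $w$ in place of $Y$ and $W$. By the Lasserre relaxation of order $\omega$ we mean the SDP with $y_\emptyset=1$, $M_{\mathcal S^\omega}(y)\succeq0$, and the linearized equations

$$
\sum_xw(x)p_i(x)x^S=0\qquad(i\le s,\ \ |S|\le2\omega-\deg p_i).
$$

Since $2\omega-d\ge n-1$, the function $wp_i$ is orthogonal to $V_{n-1}$. It is therefore a constant multiple of $x^{[n]}$. Evaluation at a point of $X$ shows that the constant is zero. Hence $w$ vanishes outside $X$, and this SDP coincides with (5).

**Corollary 3.4.** *Consider a feasible binary POP with equality constraints only, in which the objective and the constraints have degree at most $d$. Its Lasserre relaxation of order $\lceil(n+d-1)/2\rceil$ is exact.*

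In comparison, applying [15] to the penalized objective $f+\lambda\sum_ip_i^2$ gives the order $\min\{n,\lceil(n+2d-1)/2\rceil\}$.

## 4 Even-degree problems and optimal solutions

### 4.1 Further truncating under symmetric constraints

Let $d$ be even with $2\le d\le n$, and assume that $L(-x)=L(x)$ for all $x$. Put $\omega':=\lceil(n+d-2)/2\rceil$ and

$$
\mathcal S^d_{\rm even}:=\{S\in\mathcal S^d:|S|\text{ is even}\},\qquad\mathcal T':=\{T\in\mathcal S^{\omega'}:|T|\equiv\omega'\ (\mathrm{mod}\ 2)\}.
$$

Let $W$ be supported on $L$ with $M_{\mathcal T'}(Y)\succeq0$. For $x'\in\{-1,1\}^{n-1}$, define

$$
W'(x'):=W(x',1)+W(-x',-1),\qquad L'(x'):=L(x',1).
$$

Then $W'$ is supported on $L'$, and its moments satisfy $Y'_{S\setminus\{n\}}=Y_S$ whenever $|S|$ is even.

The map $T\mapsto T\setminus\{n\}$ is a bijection from $\mathcal T'$ onto the subsets of $[n-1]$ of size at most $\omega'$. So $M_{\mathcal T'}(Y)$ is the moment matrix of order $\omega'$ of $Y'$.

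Apply Theorem 3.3 with $n-1$ variables and degree $\min\{d,n-1\}$. It gives a positive semidefinite weight function supported on $L'$ that has the same moments as $W'$ up to degree $d$. Placed on the face $x_n=1$, this function reproduces $Y_S$ for all $S\in\mathcal S^d_{\rm even}$. This extends Theorem 4.3 of [15] as follows.

**Theorem 4.1.** *If $d$ is even, $2\le d\le n$, and $L(-x)=L(x)$ for all $x$, then $\mathcal T'$ is exact for $(\mathcal S^d_{\rm even},L)$.*

### 4.2 Computing an optimal solution

For $m=1$, the separation argument in Proposition 3.1(b) can be replaced by a formula. Let $D\notin\mathcal U\triangle\mathcal U\triangle\mathcal S$, and put $\sigma(x):=x^D$ and $V:=V(\mathcal T)$. Let $y$ satisfy $y_\emptyset=1$ and $M_{\mathcal T}(y)\succeq0$. Define

$$
H_+:=\{x:w(x)>0\},\qquad H_-:=\{x:w(x)<0\},\qquad\|g\|_\pm^2:=\sum_{x\in H_\pm}|w(x)|g(x)^2.
$$

By (4), $\|g\|_-\le\|g\|_+$ for all $g\in V$. In particular, a function in $V$ that vanishes on $H_+$ also vanishes on $H_-$. For each $a\in H_-$, the linear system

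$$
\sum_{x\in H_+}w(x)k_a(x)g(x)=g(a)\qquad\text{for all }g\in V\tag{10}
$$

therefore has a solution $k_a\in V$. Set $\mu:=0$ outside $H_+$, and

$$
\mu(x):=w(x)\Big(1+\sigma(x)w(x)\sum_{a\in H_-}\sigma(a)|w(a)|\,k_a(x)^2\Big),\qquad x\in H_+.\tag{11}
$$

We first compare the moments of $\mu$ and $w$. Let $h_a$ be equal to $1$ at $a$, to $-wk_a$ on $H_+$, and to $0$ elsewhere. By (10), $h_a\in V^\perp$. Lemma 2.2 with $h=h'=h_a$ gives, for $f\in V(\mathcal S)$,

$$
-f(a)=\sigma(a)\sum_{x\in H_+}\sigma(x)w(x)^2k_a(x)^2f(x).
$$

Multiplying by $|w(a)|$ and summing over $a\in H_-$, we obtain $\sum_xw(x)f(x)=\sum_x\mu(x)f(x)$.

We next bound $\mu$. Fix $x\in H_+$ and put

$$
g:=\sum_{a\in H_-}|w(a)|k_a(x)\,k_a\in V,\qquad c:=g(x)=\sum_{a\in H_-}|w(a)|k_a(x)^2.
$$

By (10) and the Cauchy–Schwarz inequality,

$$
\|g\|_+^2=\sum_{a\in H_-}|w(a)|k_a(x)g(a)\le\sqrt c\,\|g\|_-\le\sqrt c\,\|g\|_+.
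$$

It follows that $w(x)c^2\le\|g\|_+^2\le c$, and so $w(x)c\le1$. The bracket in (11) thus lies in $[0,2]$.

**Theorem 4.2.** *Let $\mathcal S$ and $\mathcal T$ satisfy the conditions of Theorem 3.2. Let $y$ be a scalar moment vector with $y_\emptyset=1$ and $M_{\mathcal T}(y)\succeq0$. Then (11) defines a probability distribution on $H$ with*

$$
0\le\mu\le2\max\{w,0\},\qquad\sum_xx^S\mu(x)=y_S\quad(S\in\mathcal S).
$$

Suppose that $y$ is optimal for the relaxation (5) of (1), with $f\in V(\mathcal S)$. Then $\mu$ is a distribution on $X$ under which the mean of $f$ is the optimal value. Every point in its support is therefore optimal for (1). No uniqueness or rank assumption is needed.

**Example 4.3.** Let $n=2$, $d=1$, $\mathcal T=\mathcal S^1$ and $\sigma=x_1x_2$. Take $w(1,1)=-1/8$, and $w=3/8$ at the other three points. Every affine $g$ satisfies

$$
g(1,1)=g(1,-1)+g(-1,1)-g(-1,-1),
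$$

so the moment matrix is positive semidefinite. Formula (11) assigns $1/2$ to $(-1,-1)$, and $1/4$ to each of $(1,-1)$ and $(-1,1)$. Both $w$ and $\mu$ have mean $(-1/2,-1/2)$.

## 5 Tightness and other domains

### 5.1 Instances that need the full order

The next result generalizes example (3). For even $d$ and odd $n$, it also follows from [11].

**Proposition 5.1.** *For all $1\le d\le n$, there is an instance of (1) with $|X|\ge2^n-1$ whose relaxation (5) is not exact at any order below $\omega=\lceil(n+d-1)/2\rceil$.*

*Proof.* Let $\Sigma\subseteq\mathbb R^X$ be the cone of sums of squares of functions in $V_{\omega-1}|_X$. In an orthonormal basis of that space, the trace of a Gram matrix of $s\in\Sigma$ equals $\sum_{x\in X}s(x)$. Hence $\Sigma$ is closed.

It suffices to find $f$ of degree $d$ with $\min_Xf=0$ and $f|_X\notin\Sigma$. Separation then gives a weight $w$ on $X$ with a positive semidefinite moment matrix of order $\omega-1$ and $\sum_xw(x)f(x)<0$. After adding a point mass at a zero of $f$ and rescaling, $w$ is feasible for (5) and has negative value.

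Put $z_i:=(1-x_i)/2\in\{0,1\}$. If $d=n$, take $X=H$ and $f=z_1\cdots z_n$. In any representation $f=\sum_jg_j^2$, each $g_j$ is a scalar multiple of $f$. So some $g_j$ has degree $n=\omega$.

If $d<n$, let $k:=n-d+1\ge2$, so that $\omega=d-1+\lceil k/2\rceil$. Take

$$
f:=(z_1+\dots+z_k-1)\,z_{k+1}\cdots z_n.
$$

Let $X$ be the cube without the single point where $f<0$. Suppose that $f=\sum_jg_j^2$ on $X$ with $g_j\in V_{\omega-1}$. Each $g_j$ vanishes whenever $z_i=0$ for some $i>k$. Therefore

$$
g_j=z_{k+1}\cdots z_n\,g_j'(z_1,\dots,z_k),\qquad\deg g_j'\le\lceil k/2\rceil-1.
$$

The polynomial $\sum_j(g_j')^2-(z_1+\dots+z_k-1)$ has degree below $k$, so it is orthogonal to parity on $\{0,1\}^k$. It vanishes at every nonzero point of $\{0,1\}^k$, and hence also at the origin. But its value at the origin is at least $1$, a contradiction. ∎

By [6, Corollary 2.12], the *theta rank* of a finite set $X$ is the least $r\ge1$ such that every affine function nonnegative on $X$ agrees on $X$ with a sum of squares of polynomials of degree at most $r$. Apply Proposition 3.1(a) with $V=V_{\lceil n/2\rceil}$, $\mathcal F=V_1$ and $\sigma=x^{[n]}$. Together with the proof above for $d=1$, this gives the following.

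**Corollary 5.2.** *The largest theta rank of a nonempty subset of $\{0,1\}^n$ is $\lceil n/2\rceil$. It is attained by the cube with one vertex deleted.*

### 5.2 Orbits of reflection groups

Let $G$ be a finite group generated by orthogonal reflections of $\mathbb R^n$, and let $N$ be the number of reflections in $G$. Let $\Gamma=Gv$, where $v$ lies on no reflecting hyperplane, so that $|\Gamma|=|G|$. In this subsection, $V_r$ denotes the polynomials of degree at most $r$ restricted to $\Gamma$, with $V_{-1}=\{0\}$.

We use two classical facts [8, Chapter 3].

- The polynomial ring is a free module over the ring of invariants. It has a homogeneous basis of $|G|$ elements with degrees in $\{0,\dots,N\}$. The number $c_j$ of basis elements of degree $j$ satisfies $c_j=c_{N-j}$.
- A nonzero polynomial $p$ with $p(\gamma x)=\det(\gamma)p(x)$ for all $\gamma\in G$ has degree at least $N$.

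Invariants are constant on $\Gamma$. The basis in the first fact therefore spans $\mathbb R^\Gamma$, and so is a basis of it. Its members of degree at most $r$ span $V_r$. It follows that $\dim V_r+\dim V_{N-1-r}=|\Gamma|$ for $0\le r\le N$.

Put $\sigma(\gamma v):=\det\gamma$. The second fact, applied to $\sum_\gamma\det(\gamma)p(\gamma x)$, shows that $\sigma$ is orthogonal to $V_{N-1}$. By counting dimensions, $V_r^\perp=\sigma V_{N-1-r}$. Thus (6) holds for $V=V_r$ and $\mathcal F=V_d$ whenever $d+2(N-1-r)\le N-1$.

**Theorem 5.3.** *Let $\Gamma$ be an orbit as above and let $1\le d\le N$. Both conclusions of Proposition 3.1 hold with $\mathcal F=V_d$ and $V=V_{\lceil(N+d-1)/2\rceil}$.*

The group of sign changes gives the cube, with $N=n$. The symmetric group gives problems over arbitrary sets of permutations of $(1,\dots,n)$, with $N=\binom n2$. For a regular $2N$-gon and $d=1$, the order $\lceil N/2\rceil$ agrees with the unconstrained result of [5].

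### 5.3 Variables with three or more labels

Let $\Gamma=[q]^n$ with $q\ge3$ and $n\ge2$. Here $V_r$ is spanned by the functions of at most $r$ coordinates, that is, by the monomials of degree at most $r$ in the label indicators. For mixed problems on this domain, no order below $n$ is exact in general, even with $d=1$ and no constraints.

**Proposition 5.4.** *Let $m=(q-1)^n$. There are symmetric $m\times m$ matrix functions $F$ and $W$ on $[q]^n$ with the following properties.*

1. *The entries of $F$ lie in $V_1$, and $F(x)\succ0$ for all $x$.*
2. *$\sum_x\operatorname{tr}W(x)>0$, and $\sum_xg(x)^\top W(x)g(x)\ge0$ for all $g\in V_{n-1}^m$.*
3. *$\sum_x\operatorname{tr}(F(x)W(x))<0$.*

*Proof.* Let $e_1,\dots,e_q\in\mathbb R^{q-1}$ be the unit vertices of a regular simplex, so that $\sum_ae_a=0$. The Gram matrix of the matrices $e_ae_a^\top$ has diagonal entries $1$ and all other entries equal to $(q-1)^{-2}<1$. These matrices are therefore linearly independent.

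Put $h(x):=e_{x_1}\otimes\dots\otimes e_{x_n}$ and $Q:=q^n$. The $Q$ matrices $h(x)h(x)^\top$ are linearly independent as well. Fix $a\in\Gamma$. We can choose a constant symmetric matrix $F_0$ such that $h(x)^\top F_0h(x)$ equals $Q^2$ at $x=a$ and $1$ elsewhere. Let

$$
E(x):=\sum_{i=1}^nI\otimes\dots\otimes(I-e_{x_i}e_{x_i}^\top)\otimes\dots\otimes I.
$$

This matrix has entries in $V_1$, is positive semidefinite, and has kernel $\mathbb R\,h(x)$. Since $F_0$ is positive on that kernel, $F:=F_0+\lambda E$ satisfies property 1 for large $\lambda$.

Take $W:=w\,hh^\top$ with $w(a)=-1$ and $w=Q$ elsewhere. Its total trace is $Q(Q-1)-1>0$. Summing $h$ over any one coordinate gives zero, so $\sum_xg(x)^\top h(x)=0$ for all $g\in V_{n-1}^m$. Property 2 now follows as in (8). Finally,

$$
\sum_x\operatorname{tr}(F(x)W(x))=-Q^2+Q(Q-1)<0.\qquad∎
$$

## 6 Concluding remarks

The order $\lceil(n+d-1)/2\rceil$, previously established for the full cube, is the exact worst-case order over all of its subsets when the constraints are imposed as linear equations on the moments. It also suffices for the mixed problems (2). For that larger class, Theorem 3.2 identifies all exact monomial truncations, and Theorem 3.3 gives their least size. The SDPs have exponential size, so these results describe the strength of the relaxations and do not yield a faster algorithm than enumeration.

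Two questions remain open. The necessity part of Theorem 3.2 uses $m=|\mathcal U|$, and we do not know which truncations are exact for all subsets $X$ when $m=1$. Proposition 5.4 also uses large matrices, so it does not determine the worst-case order for scalar objectives on $[q]^n$.
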